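# The Approximation Threshold of Min-Max Wiresizing for Interconnects with Multiple Sources

Claude

*Autonomous unpublished manuscript*

In this paper, we determine how closely the maximum Elmore delay of a multisource net can be minimized by discrete wiresizing. For a given routing tree and arbitrary deadlines on source-sink pairs, assumed feasible, we give an algorithm that exceeds no deadline by more than a factor 2+ε and uses no more area than any solution meeting the deadlines. It runs in polynomial time for each fixed ε>0, and it also covers driver sizing and noninverting repeater insertion. The factor 2 is optimal unless P=NP. With two wire widths whose ratio depends on ε, a factor 2−ε is NP-hard both for the weighted maximum delay and for the unweighted maximum delay under an area budget. Without weights or a budget, we show that no polynomial-time approximation scheme exists, unless P=NP, for any fixed technology with at least two widths. This answers a question of Cong and He. Finally, if the routing tree must also be constructed and wires may overlap, the weighted maximum delay of a net with $n_p$ pins is NP-hard to approximate within $n_p^{1-\varepsilon}$.

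Categories and Subject Descriptors: B.7.2 [**Integrated Circuits**]: Design Aids; F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems

General Terms: Algorithms, Performance, Theory

Additional Key Words and Phrases: Approximation threshold, Elmore delay, multisource net, nested deadline, repeater insertion, wiresizing

## 1. INTRODUCTION

A shared bus meets its timing specification only if every critical transfer meets its deadline. Work on sizing interconnects under the Elmore [1948] delay model has pursued two objectives. The first is a weighted sum of delays. Cong and Leung [1995] minimized it for nets with one source, and Cong and He [1996] developed the theory for multisource interconnect trees (MSITs).

The second objective is the maximum delay, or equivalently a set of deadlines. For continuous widths, it has been treated by convex programming [Sancheti and Sapatnekar 1994] and Lagrangian relaxation [Chen et al. 1996]. For discrete choices and one source, dynamic programming gives exact solutions [van Ginneken 1990; Lillis et al. 1995], and rounding gives an approximation scheme for buffer insertion [Hu et al. 2009]. The closest work to ours is that of Lillis and Cheng [1999] on repeater insertion in multisource nets. Their constraints are generated by one arrival time per source and one downstream delay per sink, so all sources in a subtree can be summarized together.

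No such summary is available when the critical pairs, or their deadlines, are arbitrary. Cong and He [1996, Section 7] asked whether an optimal algorithm exists for the discrete maximum-delay problem on MSITs. They also asked how to combine wiresizing with the construction of the tree. For the construction alone, Cong and Madden [1995] gave a multisource heuristic, and Scheifele [2017] gave a constant-factor approximation for one source.

In this paper, we show that the approximation threshold for a given tree is exactly 2, unless P=NP, when pairs carry weights or area is limited. Our algorithm achieves the factor 2+ε for every width library without exceeding the area budget (Theorem 2 and Corollary 1). No factor 2−ε is achievable for all two-width libraries (Theorem 4). Even the unweighted problem without a budget has no approximation scheme, for any fixed technology with two or more widths (Theorem 3). Thus no polynomial-time optimal algorithm exists unless P=NP. For the second question, we show that the weighted maximum delay admits no factor $n_p^{1-\varepsilon}$, unless P=NP, when the tree is free and wires may overlap (Theorem 5).

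To our knowledge, Theorem 2 is the first constant-factor guarantee for arbitrary pairwise deadlines that is independent of the library. The evident alternative is to round a continuous optimum upward. That can multiply both delay and area by the largest ratio between consecutive widths, and it does not handle repeaters.

Section 2 formulates the problems. Section 3 develops the properties behind the algorithm of Section 4. Section 5 states the hardness results, and Section 6 lists what remains open. The longer proofs are in the Appendix.

## 2. PROBLEM FORMULATION

### 2.1 Min-Max Wiresizing (MMWS) Problem

We use the model of Cong and He [1996]. An MSIT is a tree whose edges are *unisegments*, that is, wires of uniform width. Pins sit at nodes, and several may share a node. Pin $N_j$ has load $c_s^j\ge0$. A source $N_i$ also has driver resistance $R_d^i\ge0$ and output capacitance $C_d^i\ge0$. One source drives at a time, and all other pins act as loads.

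A *technology* consists of constants $r_0,c_0>0$ and $c_1\ge0$, and a library of positive widths $W_1<\dots<W_r$. A unisegment $E$ of length $l_E$ and width $w_E$ has resistance $r_E=r_0l_E/w_E$, capacitance $c_E=(c_0w_E+c_1)l_E$, and area $l_Ew_E$. The Elmore delay from $N_i$ to $N_j$ is

$$t^{ij}=R_d^i\,(C_d^i+C^i)+\sum_{E\in P(N_i,N_j)}r_E\left(\frac{c_E}{2}+C_E\right).\tag{1}$$

Here $P(N_i,N_j)$ is the tree path, $C_E$ is the capacitance downstream of $E$, and $C^i$ is the capacitance of all wires and all other pins. All input numbers are rational.

*Formulation 1 (MMWS).* Given an MSIT, a technology, a set of critical pairs with weights $\lambda^{ij}>0$, and optionally an area budget, choose widths within the budget that minimize $\max\lambda^{ij}t^{ij}$ over the critical pairs. The problem is *unweighted* if all weights are 1.

### 2.2 Deadline Formulation

Our algorithm works in a more general model. Each edge of a tree has a finite list of *implementations*, and a *solution* picks one per edge. An implementation has a nonnegative cost. For each of the two arcs $e=(u\to v)$ of its edge, it specifies $\alpha_e,\gamma_e,\delta_e\ge0$ and $\beta_e\in\{0,1\}$. The load $X$ behind the arc, the load $Y$ it presents, and its delay $d$ are

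$$X(e)=\sum_{z\ne u}Y(v\to z),\qquad Y(e)=\alpha_e+\beta_eX(e),\qquad d(e)=\gamma_e+\delta_eX(e),\tag{2}$$

where $z$ ranges over neighbors of $v$. Let $d(u,v)$ be the sum of the arc delays on the path from $u$ to $v$. Table I gives the usual implementations.

Table I. Implementations of an Arc

| Element | $\alpha$ | $\beta$ | $\gamma$ | $\delta$ |
|---|---|---|---|---|
| Wire (any width or layer) | $c_E$ | 1 | $r_Ec_E/2$ | $r_E$ |
| Noninverting repeater | input capacitance | 0 | intrinsic delay | output resistance |
| Pin edge, into the net | 0 | 0 | $R_dC_d$ | $R_d$ |
| Pin edge, out of the net | $c_s$ | 0 | 0 | 0 |
| Null edge | 0 | 1 | 0 | 0 |

If each pin is moved to a new leaf attached by a pin edge, (2) reproduces (1). Several implementations of a pin edge represent driver sizes.

*Formulation 2.* Given such a tree and deadlines $D(u,v)>0$ for some ordered pairs of distinct nodes, find a solution of minimum total cost with $d(u,v)\le D(u,v)$ for all these pairs.

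By adding null edges of cost zero, we may assume that all degrees are at most 3 and that no deadline involves a leaf. Let $n\ge2$ be the resulting number of edges, and let $|I|$ be the input length.

## 3. PROPERTIES OF SOLUTIONS THAT MEET DEADLINES

We first cut every critical path at one node. This is the only step that loses a factor 2. We then show that the resulting constraints can be checked almost exactly with polynomially many states.

### 3.1 Decomposition of an MSIT

The decomposition is a standard one, in the manner of heavy paths [Sleator and Tarjan 1983] and top trees [Alstrup et al. 2005]. Root the tree at a leaf. A *piece* $K$ consists of a downward path, called its *spine*, and all subtrees hanging from inner nodes of the spine. The ends of the spine are the *top* $t$ and the *bottom* $b$. The *interior* of $K$ consists of its nodes other than $t$, $b$, and the leaves of the tree. A piece with empty interior is a single edge.

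A downward path is *heavy* if, after its first edge, it always enters a child whose subtree has the most nonleaf nodes, and it ends at a leaf. The first piece is the whole tree, with a heavy spine starting at the root.

A piece with nonempty interior is split at an inner spine node $s$ into two or three children:

- the *upper* piece, with spine from $t$ to $s$;
- the *lower* piece, with spine from $s$ to $b$;
- if $s$ has a child off the spine, the *side* piece, with a heavy spine from $s$ through that child.

We choose $s$ as a weighted median, so that the upper and lower pieces each contain at most half of the interior. Every nonleaf node splits exactly one piece, so there are $O(n)$ pieces.

LEMMA 1. *The decomposition has depth at most $L=2\log_2n+2$.*

PROOF. If a piece has a heavy spine, its side piece also contains at most half of its interior. Every side piece has a heavy spine. Hence any two consecutive splits halve the interior. □

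The *anchors* of $K$ are the split nodes of its proper ancestors. There are at most $L$ of them, and none is interior to $K$. All paths from an anchor $a$ to the interior of $K$ enter through the same end of the spine, which we call the *gate* of $a$. The anchor has *top* or *bottom type* accordingly. An anchor of top type has top type in every child.

### 3.2 Nested Deadline Property

Consider a pair $(u,v)$ with deadline $D$. Let $s$ be the split node of the smallest piece whose interior contains both nodes. Then $s$ lies on the path from $u$ to $v$. Replace the pair by $(u,s)$ and $(s,v)$, each with deadline $D$, and drop a pair whose two nodes coincide.

We call the new deadlines *nested*, because each relates the split node of a piece to an anchor of that piece. Let $\bar D(u,v)$ be the least nested deadline on $(u,v)$, or $\infty$ if there is none. Since $d(u,v)=d(u,s)+d(s,v)$ and delays are nonnegative, we have the following.

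LEMMA 2. *A solution that meets the original deadlines meets the nested ones. A solution that meets the nested deadlines within a factor $f$ meets the original ones within a factor $2f$.*

### 3.3 Rounded Loads and Spine Delays

Fix $0<\varepsilon\le1$, and put $\theta=1/\lceil14/\varepsilon\rceil$ and $\eta=\theta/(4n)$. Choose positive $g_0\le g_1$, of polynomial bit length, such that every nonzero load and path delay of every solution lies in $[g_0,g_1]$. For $g_0$, the least positive value among all $\alpha$, all $\gamma$, and all products of an $\alpha$ with a $\delta$ suffices. Let $G$ consist of 0 and the numbers $g_0(1+\eta)^k\le4g_1$ with $k\ge0$. Its size is polynomial in $|I|$ and $1/\varepsilon$.

*Definition 1.* An *annotation* of a solution assigns a number $\hat Y(e)\in G$ to each arc and two *spine bounds* $p(t,b),p(b,t)\in G$ to each piece. With $\hat X$ obtained from $\hat Y$ as in (2), it must satisfy:

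(A1) $\hat Y(e)\ge\alpha_e+\beta_e\hat X(e)$ for every arc $e$.

(A2) $p(u,v)\ge\gamma_e+\delta_e\hat X(e)$ for both arcs $e=(u\to v)$ of a single-edge piece.

(A3) $p(t,b)\ge p(t,s)+p(s,b)$ and $p(b,t)\ge p(b,s)+p(s,t)$ for a piece split at $s$.

LEMMA 3. *Every annotation has $p\ge d$ on all spines. Every solution has an annotation with $p\le(1+\theta)d$ on all spines.*

PROOF. Induction on the number of downstream edges gives $\hat Y\ge Y$, and then (A2) and (A3) give $p\ge d$.

For the second claim, choose each number as the least element of $G$ allowed by (A1)–(A3). Each rounding costs a factor at most $1+\eta$. A chain of dependencies contains at most $n$ roundings of loads and $n$ roundings of spine bounds, and $(1+\eta)^{2n}\le1+\theta\le2$. In particular, every number to be rounded is 0 or lies in $[g_0,2g_1]$, so the rounding is possible. □

The *label* of a node is the list of the at most three values $\hat Y$ on arcs leaving it. Conditions (A1) and (A2) for an edge involve only its implementation, its spine bounds, and the labels of its ends.

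### 3.4 Counter Property

We describe the treatment of delays *from* anchors. Delays *to* anchors are handled by a second, independent copy, in which the two arguments of $d$, $p$, and $\bar D$ are exchanged throughout.

An anchor $a$ is *live* in $K$ if $\bar D(a,v)<\infty$ for some interior node $v$. Its *scale* $\Delta(a,K)$ is the largest number $2^k$, $k\in\mathbb Z$, that exceeds none of these deadlines. Scales can only increase as pieces shrink.

Each live anchor has a *counter* $x(a,K)\ge0$, intended to bound the delay from $a$ to its gate. Suppose that $K$ is split at $s$ and that $K'$ is a child. For an anchor $a$ live in $K'$, define

$$\tilde x(a,K')=\begin{cases}0&\text{if }a=s,\\ x(a,K)&\text{if $a$ has the same gate in $K$ and $K'$},\\ x(a,K)+p(g,s)&\text{otherwise},\end{cases}$$

where $g$ denotes the gate of $a$ in $K$. We require:

(B1) $x(a,K')\ge\tilde x(a,K')$ for every child $K'$ and every anchor $a$ live in it.

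(B2) $x(a,K)+p(g,s)\le(1+7\theta)\bar D(a,s)$ for every anchor $a$ of $K$ with $\bar D(a,s)<\infty$.

Rounding each counter separately at each of the $L$ levels would require a precision of about $\theta\Delta/L$. That gives $n^{O(\log\log n)}$ vectors for fixed $\theta$. We obtain a polynomial bound by letting all counters of one type share an accurate offset, while each counter keeps only a coarse difference from it.

Let $M(K')$ be the set of anchors live in $K'$ whose gate moves to $s$ without a change of type. It consists of bottom anchors of $K$ if $K'$ is the upper piece, and of top anchors of $K$ otherwise. All its members receive the same increment $p(g,s)$.

Let $K_0,\dots,K_h=K$ be the chain from the first piece to $K$. For each $k\ge1$ with $M(K_k)\neq\emptyset$, put

$$\mu_k=\min_{a\in M(K_k)}\Delta(a,K_k),\qquad j_k=|\{k'\le k:\mu_{k'}=\mu_k\}|,\qquad q_k=\theta\mu_k2^{-j_k}.\tag{3}$$

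Thus each recurrence of a scale is treated twice as accurately as the previous one. Let $Z(K)$ be the set of sums $\sum_kz_k$ in which $z_k$ is a multiple of $q_k$ in $[0,4\mu_k]$. The empty sum is 0. These data depend only on the input.

*Definition 2.* A counter vector of $K$ is *admissible* if there are offsets $z_{\rm top},z_{\rm bottom}\in Z(K)$ such that every live anchor $a$ satisfies

$$0\le x(a,K)\le4\Delta(a,K),\qquad x(a,K)-z_{{\rm type}(a)}\in\theta\Delta(a,K)\,\mathbb Z.$$

LEMMA 4. *Each piece has at most $(10/\theta)^{3L}$ admissible vectors.*

PROOF. Suppose that a value $\mu$ occurs $m$ times among the $\mu_k$. The corresponding terms sum to a multiple of $\theta\mu2^{-m}$ in $[0,4m\mu]$. There are at most $5m2^m/\theta\le(10/\theta)^m$ such multiples. Multiplying over the distinct values gives $|Z(K)|\le(10/\theta)^L$. Once both offsets are fixed, each of the at most $L$ counters has at most $4/\theta+1$ values. □

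THEOREM 1. *(a) If a solution has an annotation and counters satisfying (B1) and (B2) in both copies, it meets all nested deadlines within a factor $1+7\theta$.*

*(b) If a solution meets all nested deadlines, it has an annotation and admissible counter vectors satisfying (B1) and (B2) in both copies.*

## 4. APPROXIMATION ALGORITHM

*Overview.* A *state* of a piece consists of labels for its top and bottom, its two spine bounds, and an admissible counter vector for each copy. States of a piece and of its children are *compatible* if they give equal labels to equal nodes and satisfy (A3), (B1), and (B2). The algorithm has four steps.

1. Build the decomposition and the nested deadlines, and list the states of each piece.
2. For each state of a single edge, store the least cost of an implementation satisfying (A1) and (A2), or $\infty$ if there is none.
3. Process the remaining pieces from the bottom up. For each state, store the least sum of stored values over compatible states of the children, or $\infty$ if there are none.
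4. Trace back a state of least value in the first piece. Report failure if that value is $\infty$.

THEOREM 2. *For $0<\varepsilon\le1$, the algorithm runs in time $n^{O(\log(2/\varepsilon))}|I|^{O(1)}$. Any solution it returns satisfies $d(u,v)\le(2+\varepsilon)D(u,v)$ for every pair with a deadline. If the deadlines are feasible, it returns a solution whose cost is at most the optimum of Formulation 2.*

PROOF. *Optimality.* Children of a piece share only their split node, and all conditions involve only one edge or one piece and its children. The algorithm therefore finds a cheapest solution among those having an annotation and admissible counters satisfying (B1) and (B2). By Lemma 2 and Theorem 1(b), these include every solution that meets the original deadlines. By Theorem 1(a) and Lemma 2, each of them meets the original deadlines within a factor $2(1+7\theta)\le2+\varepsilon$.

*Complexity.* By Lemma 4, a piece has at most $|G|^8(10/\theta)^{6L}$ states. They can be listed in time polynomial in this bound and $|I|$, since $Z(K)$ is obtained from the set of its parent by adding one term with at most $5\cdot2^L/\theta$ values. Step 3 examines tuples of at most four states. All numbers have polynomial bit length, and $(10/\theta)^{O(L)}=n^{O(\log(2/\varepsilon))}$. □

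COROLLARY 1. *For every fixed $\varepsilon>0$, MMWS has a polynomial-time $(2+\varepsilon)$-approximation that respects the area budget. The same holds for the weighted maximum delay under a cost budget in the model of Section 2.2.*

PROOF. Assume $\varepsilon\le1$ and that some solution is within the budget. Apply Theorem 2 with accuracy $\varepsilon/3$ and deadlines $\tau/\lambda^{ij}$. Let $\tau$ start at $\lambda_{\min}g_0/4$ and grow by factors $1+\varepsilon/6$, stopping when a solution within the budget is returned. This happens no later than the first $\tau$ that is at least the optimum, hence after polynomially many steps.

A positive objective value is at least $\lambda_{\min}g_0$. If the optimum is zero, the first step therefore returns a solution of value zero. Otherwise the ratio is at most $(2+\varepsilon/3)(1+\varepsilon/6)\le2+\varepsilon$. □

## 5. HARDNESS RESULTS

The instances in this section use the full generality of the electrical model. They have zero driver resistances, zero loads, and nodes of large degree, and no layout spacing rules are imposed.

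### 5.1 A Fixed Technology

THEOREM 3. *For every technology with at least two widths, there is $\varepsilon_0>0$ such that unweighted MMWS without an area budget is NP-hard to approximate within $1+\varepsilon_0$. The instances have integer wire lengths, and the result holds for every division of their wires into unisegments of integer length.*

In particular, the theorem covers the library $\{W,2W,\dots,5W\}$ with either metal layer used by Cong and He [1996]. It also covers their variable segment-division with minimum length 1.

### 5.2 The Factor Two

THEOREM 4. *For every $\varepsilon>0$, there is an integer $\rho$ such that, with $r_0=c_0=1$, $c_1=0$, and widths $\{1,\rho\}$, the following are NP-hard to approximate within $2-\varepsilon$:*

*(a) unweighted MMWS with an area budget;*

*(b) weighted MMWS without an area budget.*

Here the unisegments are part of the input. Together with Corollary 1, this gives the threshold 2 for both problems. The reduction exploits the same split as the algorithm. A critical path has a source half and a sink half, and either half can be made fast. It is hard to decide which half to speed up for each pair.

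### 5.3 Simultaneous Routing Tree Construction

Now let the pins be points in the plane. A routing tree places its nodes in the plane and assigns each pin to a node at that pin's position. Each wire is at least as long as the rectilinear distance between its ends. Wires may cross or overlap without connecting, and they may be divided and sized freely.

THEOREM 5. *Fix any technology and any $\varepsilon>0$. Minimizing $\max\lambda^{ij}t^{ij}$ over routing trees and widths for a net with $n_p$ pins is NP-hard to approximate within $n_p^{1-\varepsilon}$. This holds even if all pins lie on a line and the weights take two values.*

## 6. CONCLUSIONS AND FUTURE WORK

For a given multisource tree, arbitrary feasible deadlines can be met within a factor 2+ε at no more than the optimal cost. This factor cannot be reduced below 2 unless P=NP. When the tree must also be chosen, no comparable guarantee is possible for the weighted maximum delay.

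Three questions remain. First, we have not determined the exact threshold for an individual library, or for unweighted MMWS without a budget. For libraries with at least two widths, our bounds place these thresholds above 1 and at most 2. Second, the exponent in Theorem 2 is large, and we make no claim about practical running time. Third, Theorem 5 leaves open the construction of routing trees for the unweighted maximum and for the weighted sum of delays.

## APPENDIX

### Proof of Theorem 1

By symmetry, it suffices to treat delays from anchors.

(a) Lemma 3 gives $p\ge d$. By (B1) and induction from the first piece, $x(a,K)\ge d(a,g)$ for every live anchor $a$ with gate $g$. Hence $d(a,s)\le x(a,K)+p(g,s)$, and (B2) gives the claim.

(b) Take an annotation with $p\le(1+\theta)d$. We define counters and offsets from the top down. The first piece has no anchors, and both its offsets are 0. Let $K'=K_k$ be a child of a piece $K$ split at $s$. The child inherits both offsets, and we perform two roundings.

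1. If $M(K')\ne\emptyset$, round the common increment of its members up to a multiple $z_k$ of $q_k$. Add $z_k$ to the offset of their type. Put $y(a)=x(a,K)+z_k$ for $a\in M(K')$, and $y(a)=\tilde x(a,K')$ for all other live anchors.
2. Let $x(a,K')$ be the least number at least $y(a)$ that is congruent to the offset of the type of $a$ modulo $\theta\Delta(a,K')$.

Both roundings are upward, so (B1) holds.

We claim that the second rounding changes nothing unless $a=s$, or $a$ changes type, or its scale increases. Suppose that none of these occurs. If $a\in M(K')$, its counter and its offset both gain $z_k$. Otherwise its gate is unchanged. It is then a top anchor of an upper piece or a bottom anchor of a lower piece, so neither its counter nor its offset changes. In both cases the congruence is inherited.

Now fix an anchor $a$ live in a piece $K$, and put $\Delta=\Delta(a,K)$. We add up the rounding errors in its counter along the chain leading to $K$.

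The first rounding affects $a$ only at steps with $a\in M(K_k)$, and there $\mu_k\le\Delta(a,K_k)\le\Delta$. The pairs $(\mu_k,j_k)$ are distinct, and the $\mu_k$ are powers of two. By (3), these errors total at most

$$\sum_{i\ge0}\theta\,2^{-i}\Delta\sum_{j\ge1}2^{-j}=2\theta\Delta.$$

The second rounding contributes at most $\theta\Delta$ when $a$ becomes an anchor. It contributes at most $\theta\Delta$ at a change of type, which happens at most once. At increases of scale it contributes at most $2\theta\Delta$ in total, since the new scales are distinct powers of two not exceeding $\Delta$.

Apart from these errors, the counter is a sum of spine bounds whose spines concatenate to the path from $a$ to its gate $g$. Therefore

$$x(a,K)\le(1+\theta)\,d(a,g)+6\theta\Delta(a,K).\tag{4}$$

Some interior node $v$ has $\bar D(a,v)<2\Delta$. The solution meets this deadline, so $d(a,g)\le d(a,v)<2\Delta$. Hence (4) gives $x(a,K)\le(2+8\theta)\Delta\le4\Delta$.

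Apply this bound to the anchor $a\in M(K_k)$ that attains $\mu_k$. It gives $z_k\le x(a,K_k)\le4\mu_k$. Thus both offsets of every piece $K$ lie in $Z(K)$, and the vectors are admissible.

Finally, let $K$ be split at $s$ with $\bar D(a,s)<\infty$. Then $\Delta(a,K)\le\bar D(a,s)$, and (4) gives

$$x(a,K)+p(g,s)\le(1+\theta)\,d(a,s)+6\theta\bar D(a,s)\le(1+7\theta)\bar D(a,s).$$

This is (B2). □

### Proof of Theorem 3

We use the gap hardness of vertex cover in cubic graphs [Chlebík and Chlebíková 2006]. There is $\xi>0$ such that, given a cubic graph on $N$ vertices and an integer $k\le N$, it is NP-hard to distinguish two cases: (YES) some vertex cover has at most $k$ vertices; (NO) every vertex cover has at least $k+\xi N$ vertices.

Scale time so that $r_0=1$. Write $W=W_r$, $W'=W_{r-1}$, and $\kappa(w)=c_0w+c_1$. All constants below depend only on the technology and $\xi$.

*The fork.* A fork consists of a stem and two branches, each of integer length $\Lambda$. The branches end in sinks $u$ and $v$ of load $c\Lambda$, where $c=4c_0W^2/W_1$. Let $b_u,b_v$ be the delays from the start of the stem to the sinks. Let $B\Lambda^2$ be their common value when all widths are $W$. The delay of a uniform wire does not depend on its division, so $B$ is a constant.

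For every division and every choice of widths,

$$b_u+b_v\ge2B\Lambda^2.\tag{5}$$

To see this, widen one unisegment of length $l$ from $w$ to $W$. It lies on at least one of the two paths, and its own term in (1) falls by at least $l(W-w)c\Lambda/W^2$. Its added capacitance raises each of $b_u,b_v$ by at most $(2\Lambda/W_1)\,c_0l(W-w)$. By the choice of $c$, the sum does not increase. Widening all unisegments proves (5).

If the branch of $v$ has width $W_1$ and everything else has width $W$, then

$$b_u=(B-g)\Lambda^2,\qquad b_v=B'\Lambda^2,\tag{6}$$

where $g=c_0(W-W_1)/W>0$ and $B'$ is a constant.

*The net.* Attach the following to one hub node:

- a fork for each graph edge, with its two sinks named after the endpoints;
- for each graph vertex, $M$ wires of length 1, each ending in a source with zero resistance and zero load;
- a sink of load $C_0=A\Lambda^2$, and a source $N_0$ with resistance $R$, zero load, and zero output capacitance.

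The *main pairs* join every source of a vertex $u$ to every fork sink named $u$. One further critical pair joins $N_0$ to the hub sink. Its delay is $RC$, where $C$ is the total capacitance.

Choose the constant $A>0$ so that

$$A/W+B'\le A/W'+B-g,\qquad\text{and, if } r\ge3,\qquad A/W_{r-2}\ge A/W'+B.\tag{7}$$

Let $U_f=O(N\Lambda)$ be the largest possible capacitance of all forks, including their loads. Put $\omega=c_0(W-W')$. Choose $M=\nu\Lambda$, with the integer constant $\nu$ large enough that $U_f\le M\xi N\omega/2$. Then $U=U_f+NM\kappa(W)$ is $O(N\Lambda)$. Choose $\Lambda=\nu'N$, with the integer constant $\nu'$ large enough that $U/W_1\le g\Lambda^2/2$.

A source wire is always a single unisegment. If its width is $w$, its delay lies between $A\Lambda^2/w$ and $(A/w+g/2)\Lambda^2$. Finally, set

$$D=(A/W'+B-g/2)\Lambda^2,\qquad C^*=C_0+M\bigl(N\kappa(W')+k\omega\bigr)+U_f,\qquad R=D/C^*.$$

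*YES case.* Give width $W$ to the source wires of the cover vertices, and width $W'$ to the other source wires. In each fork, give width $W_1$ to the branch of one covering endpoint and width $W$ to the rest. By (6) and (7), every main pair has delay at most $D$. Also $C\le C^*$, so the maximum delay is at most $D$.

*NO case.* Suppose that every main pair has delay less than $(A/W'+B)\Lambda^2=D+g\Lambda^2/2$. By (7), every source wire has width at least $W'$. By (5), each fork has a sink $u$ with $b_u\ge B\Lambda^2$, and all source wires of that vertex must have width $W$. The vertices whose source wires all have width $W$ therefore form a cover. Hence

$$C\ge C_0+M\bigl(N\kappa(W')+(k+\xi N)\omega\bigr)\ge C^*+M\xi N\omega/2.$$

The quantities $D$, $C^*$, and $MN$ are all $\Theta(\Lambda^2)$. So either a main pair or the hub pair has delay greater than $(1+\varepsilon_0)D$, for a constant $\varepsilon_0>0$. The total wire length is $O(N^2)$, so the reduction is polynomial under every allowed division. □

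### Proof of Theorem 4

We use the following theorem of Guruswami and Lee [2018]. For all integers $Q,k\ge2$ and all $\zeta>0$, given a $Qk$-uniform hypergraph on $N$ vertices, it is NP-hard to distinguish two cases:

- (YES) There is a $k$-coloring in which every color occurs at least $Q-1$ times in every hyperedge.
- (NO) Every set of at least $\zeta N$ vertices contains a hyperedge.

In the YES case, a largest color class $V_0$ has at least $N/k$ vertices and meets each hyperedge in at most $Q+k-1$ vertices.

*The net.* Let there be $m$ hyperedges, put $J=Qk$, and let $c$ be a positive integer constant chosen below. Set

$$\rho=4J(c+1),\qquad S=m(J+1),\qquad\ell=2k(S+1),$$
$$U=\rho(N\ell+1+S)+mJc,\qquad\tau=\frac1{\rho U},\qquad M=\frac\ell\tau.$$

All drivers have zero resistance, and all unspecified loads are zero. Each wire below is one unisegment.

- A hub carries a source $N_0$ and a sink of load $c/\tau$.
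- A stem of length $\tau$ joins the hub to a sink $q_0$. For each vertex $v$, $M$ wires of length $\tau$ join $q_0$ to $M$ sources of $v$.
- For each hyperedge $F$, a stem of length 1 joins the hub to a sink $q_F$. For each $v\in F$, a branch of length 1 joins $q_F$ to a sink $(F,v)$ of load $c$.

The net has polynomial size, and its capacitance apart from the hub load is at most $U$. The *main pairs* join each source of $v$ to each sink $(F,v)$. Call width 1 *narrow* and width $\rho$ *wide*.

Let $w_0$, $w_F$, and $w_{F,v}$ be the widths of the stems and branches. The delay $a$ from a source with wire width $w$ to the hub satisfies

$$c/w\le a\le(c+1/\rho)(1/w+1/w_0).$$

The delays from the hub to $q_F$ and to $q_0$ are

$$e_F=\frac12+\frac{Jc+\sum_{v\in F}w_{F,v}}{w_F},\qquad e_0=\tau^2\left(\frac12+\frac{\sum w}{w_0}\right),$$

where the last sum is over all $MN$ source wires. A main pair has delay $a+e_F+\tfrac12+c/w_{F,v}$.

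*The YES solution.* Make all stems wide. For $v\in V_0$, make its source wires narrow and its branches wide. For $v\notin V_0$, do the reverse. Then

$$e_F\le\tfrac12+(Q+k-1)+J(c+1)/\rho=Q+k-\tfrac14,$$
$$a+c/w_{F,v}\le c+(2c+2)/\rho\le c+\tfrac14.$$

So every main pair has delay at most $c+Q+k+1$.

*Arbitrary solutions.* Call a vertex *slow* if at least one of its source wires is narrow. If all vertices of a hyperedge $F$ are slow, one of the following holds.

(i) Some branch of $F$ is narrow, and some main pair has delay at least $2c$.

(ii) All branches of $F$ are wide. Then $e_F\ge J$, and some main pair has delay at least $c+J$.

*Part (a).* Take $Q=k$, $c=J=k^2$, and $\zeta=1/(2k)$. Only the main pairs are critical. Let the budget be the area of the all-wide solution minus $(\rho-1)\ell N/k$. The YES solution is within this budget and has maximum delay at most $(k+1)^2$.

Any solution within the budget has narrow wires of total length at least $\ell N/k$. If it has $N'$ slow vertices, this length is at most $\ell N'+1+S$. Hence $N'\ge N/k-1/(2k)\ge\zeta N$. In the NO case, some hyperedge therefore has only slow vertices, and the maximum delay is at least $2k^2$. The ratio $2k^2/(k+1)^2$ tends to 2 as $k$ grows.

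*Part (b).* Take $k=2$, $c=Q^2$, and $\zeta=1/Q$. Use the following critical pairs, each weighted by the reciprocal of its deadline:

- the main pairs, with deadline $Q^2+Q+3$;
- the pairs $(N_0,q_F)$, with deadline $Q+2$;
- the pair $(N_0,q_0)$, with deadline $\tau^2MN(1/2+1/Q)$.

The YES solution meets all these deadlines. For the last one, note that $e_0\le\tau^2(1/2+MN/2+MN/\rho)$ and $M\ge\rho\ge2Q$.

Consider the NO case. If fewer than $N/Q$ vertices are slow, then $e_0\ge\tau^2MN(1-1/Q)$. Otherwise (i) or (ii) holds for some hyperedge. The objective is therefore at least

$$\min\left\{\frac{2Q-2}{Q+2},\ \frac{2Q^2}{Q^2+Q+3},\ \frac{2Q}{Q+2}\right\},$$

which tends to 2 as $Q$ grows.

In both parts $\rho$ depends only on $\varepsilon$. It may be increased to a common value without invalidating any of the inequalities. □

### Proof of Theorem 5

Deciding whether given binary strings have a common supersequence of length at most $m$ is NP-complete [Räihä and Ukkonen 1981]. Let the strings be nonempty with total length $\sigma$, and assume $1\le m\le\sigma$. Encoding supersequences by precedence constraints on a tour is an idea we take from Charikar et al. [1997].

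*A word problem.* Over the alphabet $\{\mathsf a,\mathsf b,\mathsf p\}$, create words $X_0,\dots,X_m$, each equal to $\mathsf{abapaba}$. For each symbol of each input string, create a word $\mathsf{pabap}$ if the symbol is 0, and $\mathsf{pababap}$ if it is 1. We ask for a text and a contiguous occurrence of each word, subject to the following *order constraints* on positions:

- The first letter of $X_{k+1}$ is no later than the last letter of $X_k$.
- Within each input string, each symbol word ends no later than the next one begins.
- For each input string, the first symbol word begins no earlier than the $\mathsf p$ of $X_0$, and the last ends no later than the $\mathsf p$ of $X_m$.

LEMMA 5. *Such a text exists if and only if the strings have a common supersequence of length at most $m$. In that case, there is one with at most $6m+7$ letters that begins and ends with $\mathsf a$ and has $\mathsf a$ in every odd position and nowhere else.*

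PROOF. Pad a supersequence to length $m$. Use the text $\mathsf{aba}\,\mathsf p\,H_1\,\mathsf p\cdots H_m\,\mathsf p\,\mathsf{aba}$, where $H_k$ is $\mathsf{aba}$ or $\mathsf{ababa}$ according as the $k$th symbol is 0 or 1. Center the words $X_k$ on the successive letters $\mathsf p$, and place the symbol words according to the subsequences. All constraints hold.

Conversely, consider a position between the $\mathsf p$ of $X_0$ and the $\mathsf p$ of $X_m$. It is covered by the first $X_k$ that ends at or after it, by the first constraint. This range thus contains at most $m+1$ letters $\mathsf p$, and so at most $m$ gaps between consecutive ones. The symbol words of each string occupy distinct gaps, in order. Reading a gap $\mathsf{ababa}$ as 1 and any other gap as 0 gives a common supersequence. □

*The net.* Scale time so that $r_0=1$, assume $\varepsilon<1$, and put

$$W=W_r,\qquad\Gamma=(800\sigma)^{\lceil1/\varepsilon\rceil},\qquad\ell=60(m+1).$$

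Place *sites* $\mathsf p,\mathsf a,\mathsf b$ at coordinates $-10,0,10$ on the $x$-axis. For each word, walk through its sites in order and create a new pin at every step of length $1/\Gamma$, including the start. The pins at the sites are the *letter pins* of the word. Add two sinks $z_0,z_1$ at the origin. Then $n_p\le200\sigma\Gamma$, and so $n_p^{1-\varepsilon}\le\Gamma/4$.

The sink $z_1$ has load $C_1=(c_0W+c_1)\ell$, and $z_0$ has load $C_0=\Gamma C_1\ell(n_p+1)$. All other loads and all driver resistances are zero. Each critical pair has an *allowance*, and its weight is the reciprocal of that allowance:

- Consecutive pins of a word, in the order of the walk, have allowance $1/\Gamma$.
- Each order constraint gives a pair from its earlier letter pin to its later one, with allowance $\ell$.
- Each pin of a word is paired with the sink $z_1$, with allowance $\ell$.

*If a supersequence exists,* route one path of width $W$ from $z_0$ to $z_1$ along the walk of the text in Lemma 5. Attach the pins of each word along its occurrence. The path has length at most $\ell$, and hence capacitance at most $C_1$. Every critical pair runs toward $z_1$, over a length at most its allowance. The objective is therefore at most $t_0=2C_1/W$.

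*Conversely,* suppose that some sized routing tree has objective at most $\Gamma t_0/4$. Every wire has resistance at least $1/W$ per unit length. Consider the path of a pair with allowance $y\le\ell$. By (1), the part of it that has $z_1$ downstream has length at most $\Gamma y/2$. The part that has $z_0$ downstream has length at most

$$\frac{\Gamma C_1\ell}{2C_0}=\frac1{2(n_p+1)}=:\chi.$$

Parametrize the tree path from $z_0$ to $z_1$ by length, and let $f$ be its $x$-coordinate, interpolated linearly between nodes. Then $f$ is 1-Lipschitz. For a word pin $u$ with coordinate $x_u$, let $h(u)$ be the parameter at which the path from $u$ reaches this trunk. The two length bounds give:

- $|f(h(u))-x_u|\le\chi$, by the pair $(u,z_1)$;
- $h(v)\ge h(u)-\chi$ for every critical pair $(u,v)$ of word pins;
- $h(v)\le h(u)+1/2$ when $v$ immediately follows $u$ in a word.

Let $h'(v)$ be the maximum of $h(u)$ over $u=v$ and all word pins $u$ from which a sequence of critical pairs leads to $v$. Then $h\le h'\le h+n_p\chi$, and $h'$ is nondecreasing along critical pairs of word pins. It follows that $|f(h'(u))-x_u|\le1/2$ for every word pin. For consecutive pins $u,v$ of a word, it also follows that

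$$|f(h)-x_u|\le\tfrac12+(n_p+1)\chi=1\qquad\text{for all }h\in[h'(u),h'(v)].\tag{8}$$

The *zone* of a site is the closed interval of radius 1 around it. Form a text by listing the zones that $f$ visits, merging consecutive repetitions. This text is finite because $f$ is Lipschitz and the zones are separated. A letter pin $u$ determines a position in it, since $f(h'(u))$ lies in the zone of its letter. These positions satisfy the order constraints.

Between two consecutive letters of a word, its pins move monotonically from one site to an adjacent site. By (8), $f$ avoids the third zone during this stretch. It can be in the first zone only while the current pin is within distance 2 of the first site, and similarly for the second. All visits to the first zone therefore precede all visits to the second. So the two letters occupy consecutive positions, and every word occurs contiguously. Lemma 5 now gives a common supersequence of length at most $m$.

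Thus the optimum is at most $t_0$ if a supersequence exists, and exceeds $\Gamma t_0/4\ge n_p^{1-\varepsilon}t_0$ otherwise. The construction has polynomial size for fixed $\varepsilon$. □
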